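\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\grad}{\nabla_{\!\dot H^1}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\tu}{\tilde u}
\newcommand{\bs}{\bar\sigma}

\title[The back-and-forth method can fail to converge]{Small fixed steps are not enough:\\
The back-and-forth method can fail to converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the back-and-forth method of Jacobs and L\'eger, in its grid-free form with the quadratic cost, can fail to converge in every dimension $d\ge2$. Given any ceiling on the step sizes, we construct a single pair of continuous densities, bounded by twice the uniform density and vanishing on some annuli. On this pair the method, started from the zero potential, stays a positive distance from the optimal value for every sequence of steps that respects the ceiling and is bounded away from zero. In particular, every constant step below the ceiling fails. If the steps are allowed to approach zero, the error on the same pair decays at best polynomially.
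\end{abstract}
\maketitle

\section{Introduction}

By Kantorovich duality and Brenier's theorem \cite{Bre91}, the quadratic optimal transport map between two densities $\mu$ and $\nu$ can be found by maximizing a concave functional of one potential. The back-and-forth method of Jacobs and L\'eger \cite{JL20} turns this principle into a very effective solver. It takes $\dot H^1$-gradient steps on the two forms of the dual problem in turn, and passes from one to the other by a $c$-transform. The method accepts densities that vanish on large sets. In the experiments of \cite{JL20} it reached accuracy $\epsilon$ in a number of iterations of order $\max(\|\mu\|_\infty,\|\nu\|_\infty)\log(1/\epsilon)$.

The known guarantees are far weaker than these observations. The ascent property of \cite{JL20} assumes two-sided Hessian bounds on all iterates, and the refined estimates of Jacobs, Lee and L\'eger \cite{JLL21} also depend on Hessian bounds. Kim, Zhou, Zhu and Chen \cite{KZZC25} remove the double $c$-transform from one-sided ascent. Assuming bounded gradients, they obtain the rate $n^{-1/2}$ with steps of order $n^{-1/2}$, and they record global convergence with the double $c$-transform as open. Ganedi and Kouhkouh \cite{GK26} need no Hessian bounds, but they mollify the ascent direction and send the step size to zero. We know of no earlier example in which the back-and-forth iterates are well defined and provably fail to converge for arbitrarily small steps.

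In this paper we give such an example. Fix a convex body $\Om\subset\R^d$ with $d\ge2$, and a ceiling $\bs$, as large as we please. We construct continuous densities $\mu,\nu\le2/|\Om|$ with the following property. Start the method from zero, with the quadratic cost and arbitrary steps in $[0,\bs]$. Let $\sigma_0,\sigma_1,\dots$ be the steps used on the first of the two dual problems. Then the smallest error in the dual value up to iteration $n$ satisfies
\begin{equation}\label{eq:main}
e_n\ \ge\ c_0\,\max\Big(\min_{l\le n}\sigma_l,\ \frac1{n+1}\Big)^{\gamma},
\end{equation}
where $c_0>0$ does not depend on the steps and $\gamma$ depends only on $d$ (Theorem~\ref{thm:main}). The steps may be adaptive, and may even be chosen with knowledge of the solution. Thus, below the ceiling, no constant step gives convergence and no step size rule gives exponential convergence. The same example defeats one-sided ascent with the double $c$-transform.

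We prove two further results. On bounded densities, tuning a constant step below the ceiling to the number of iterations cannot give the usual $O(1/n)$ rate (Corollary~\ref{cor:rate}). Moreover, the instability behind the example is already present when the uniform density on an annulus is transported to the uniform density on a ball (Proposition~\ref{prop:annulus}).

\subsection{Overall approach}

For radial densities, a pair of conjugate potentials is described by a monotone curve in the $(r,s)$-plane, where $r$ is a radius for $\nu$ and $s$ is a radius for $\mu$. One gradient step moves each point of the curve vertically, and the other moves it horizontally. After each step, the $c$-transform restores monotonicity by averaging. Near the optimal curve, a vertical step of size $\sigma$ multiplies the deviation from that curve by approximately $1-K$, where
\[
K=\sigma\,\mu(s)\,(s/r)^{d-1}.
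\]
The factor $(s/r)^{d-1}$ is the radial entry of the cofactor matrix in the Hessian formula of \cite[Lemma~3.1]{JLL21}. When $d\ge2$, upper bounds on the densities do not control it, so any fixed step can overshoot.

Overshooting does not by itself rule out convergence. The $c$-transform can erase the oscillation that a step creates, and an orbit can land on an unstable point, especially if the steps are chosen to steer it there. The main task is to exclude these possibilities.

To do so, we put $\nu$ on many thin rings, so that the optimal curve is a staircase. Around each horizontal stair we place a small rectangle, called a gate, and we argue backward in time. Suppose that the curve passes through all the gates. Going back one iteration loses only a few gates at each end, so the middle gates have been passed for a long time. During that time the whole curve over the staircase is drawn into a strip on which the vertical step is affine and expanding. Inside this strip, going back loses no gate at all. Hence there is no first time at which all the gates are passed.

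\subsection{Future work and paper outline}

Our results have several restrictions. The ceiling $\bs$ is fixed before the densities are chosen, so rules that take arbitrarily large steps are not covered. Our densities vanish on open sets, and we leave open whether the failure can occur for densities that are bounded below. We study the method without spatial discretization. Finally, our exponent $\gamma$ is large, and we have not tried to optimize it.

Section~\ref{sec:background} recalls the method and some facts about convex envelopes. Section~\ref{sec:radial} describes the iterates for radial densities. Section~\ref{sec:example} presents the counterexample and its consequences for step sizes. The remaining proofs are collected in the appendix.

\section{Background}\label{sec:background}

\subsection{Optimal transport and the back-and-forth method}

Let $\Om\subset\R^d$, $d\ge2$, be compact and convex with nonempty interior, and let $\mu,\nu$ be bounded probability densities on $\Om$. The cost is $c(x,y)=\frac12|x-y|^2$. The $c$-transform of a continuous function is $\phi^c(x)=\min_{y\in\Om}c(x,y)-\phi(y)$, and functions of this form are called $c$-concave. The functionals
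\[
J(\phi)=\int\phi\,d\nu+\int\phi^c\,d\mu,\qquad I(\psi)=\int\psi^c\,d\nu+\int\psi\,d\mu
\]
have the same maximum $J_*$, which is the optimal transport cost \cite{San15}. With $T_\phi(x)=x-\nabla\phi^c(x)$, their $\dot H^1$-gradients are
\[
\grad J(\phi)=(-\Delta)^{-1}(\nu-T_{\phi\,\#}\mu),\qquad
\grad I(\psi)=(-\Delta)^{-1}(\mu-T_{\psi\,\#}\nu),
\]
where the Laplacian has zero Neumann boundary conditions. We consider the iteration
\begin{equation}\label{eq:bfm}
\begin{aligned}
\phi_{n+\frac12}&=\phi_n+\sigma_n\grad J(\phi_n),&\qquad \psi_{n+\frac12}&=(\phi_{n+\frac12})^c,\\
\psi_{n+1}&=\psi_{n+\frac12}+\tau_n\grad I(\psi_{n+\frac12}),&\phi_{n+1}&=(\psi_{n+1})^c.
\end{aligned}
\end{equation}
Algorithm~1 of \cite{JL20} is the case $\phi_0=0$ and $\sigma_n=\tau_n=\sigma$. The choice $\tau_n=0$ gives one-sided ascent with the double $c$-transform. Additive constants in the potentials play no role, and we ignore them. We measure progress by
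\[
e_n=J_*-\max_{l\le n}\,\max\big\{J(\phi_l),\,I(\psi_{l+\frac12})\big\}.
\]
The other dual values produced by the method are no better, since $J(\phi)\le I(\phi^c)$ and $I(\psi)\le J(\psi^c)$.

\subsection{Profiles and convex envelopes}

Fix $L>0$. A function $F\colon(0,\infty)\to[0,\infty)$ is \emph{admissible} if it has one-sided limits at every point, $F\le L$ on $(0,L)$, and $F(r)=r$ for $r>L$. A \emph{profile} is a nondecreasing admissible function. The \emph{graph} of a profile $S$ is always completed by vertical segments at the jumps of $S$ and from $(0,0)$ to $(0,S(0+))$. Reflecting the graph in the diagonal gives the \emph{inverse} profile.

For admissible $F$, let $\PP F$ be the derivative of the largest convex function on $[0,\infty)$ below $r\mapsto\int_0^rF$. This is the classical isotonic regression of $F$ \cite{BBBB72}. For $s>0$, let $Z(s)$ be the set of minimizers of $r\mapsto\int_0^r(F-s)$ on $[0,\infty)$. The following facts are standard.

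\begin{lemma}\label{lem:env}
The function $\PP F$ is a profile, and $\int_0^L\PP F=\int_0^LF$. Moreover:
\begin{enumerate}[(i)]
\item The point $(r,s)$ lies on the graph of $\PP F$ if and only if $r$ is in the convex hull of $Z(s)$. In particular, $\max Z(s)\le\min Z(s')$ when $s<s'$.
\item If $p\in Z(s)$, then $\int_p^r(F-s)\ge0$ for all $r$. Hence $F(p+)\ge s$, and $F(p-)\le s$ if $p>0$.
\item If $F\le s$ on $(0,r)$, then $\PP F\le s$ on $(0,r)$. If $F\ge s$ on $(r,\infty)$, then $\PP F\ge s$ on $(r,\infty)$.
\end{enumerate}
\end{lemma}

\section{The back-and-forth method on radial densities}\label{sec:radial}

\subsection{Radial updates}

Suppose that $\Om$ contains the closed ball $B_L$ of radius $L$ about the origin, that $\mu$ and $\nu$ are radial on $B_L$, and that $\mu=\nu$ outside $B_L$. Let $\omega$ be the area of the unit sphere, and set
\[
M(s)=\mu(B_s)/\omega,\qquad N(r)=\nu(B_r)/\omega\qquad(0\le r,s\le L).
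\]
To a profile $S$ with inverse $R$ we associate the potentials
\[
\phi_S(y)=\tfrac12|y|^2-\int_0^{|y|}S,\qquad \psi_S(x)=\tfrac12|x|^2-\int_0^{|x|}R.
\]
The zero potential corresponds to $S(r)=r$. Given steps $\sigma$ and $\tau$, we define on $(0,L)$
\begin{equation}\label{eq:updates}
\tilde S(r)=S(r)+\sigma\,\frac{N(r)-M(S(r))}{r^{d-1}},\qquad
\tilde R(s)=R(s)+\tau\,\frac{M(s)-N(R(s))}{s^{d-1}},
\end{equation}
and we extend both functions by the identity.

\begin{lemma}\label{lem:radial}
We have $\phi_S^c=\psi_S$ and $\psi_S^c=\phi_S$. Moreover:
\begin{enumerate}[(i)]
\item If $\tilde S$ is admissible, then $\sigma\grad J(\phi_S)$ is a Lipschitz function and
$(\phi_S+\sigma\grad J(\phi_S))^c=\psi_{\PP\tilde S}$.
\item If $\tilde R$ is admissible, then $\tau\grad I(\psi_S)$ is a Lipschitz function and
$(\psi_S+\tau\grad I(\psi_S))^c=\phi_{S_+}$, where $S_+$ is the inverse of $\PP\tilde R$.
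\item Let $S_*$ be a profile with $M(S_*)=N$ on $(0,L)$. Then $\phi_{S_*}$ maximizes $J$, and
\begin{equation}\label{eq:gap}
J_*-J(\phi_S)=J_*-I(\psi_S)=\omega\int_0^L\int_{S_*(r)}^{S(r)}\big(M(s)-N(r)\big)\,ds\,dr .
\end{equation}
The inner integral is nonnegative for every $r$.
\end{enumerate}
\end{lemma}

We call $S\mapsto\PP\tilde S$ a \emph{$J$-step} and $S\mapsto S_+$ an \emph{$I$-step}. The domain $\Om$ need not be a ball, because both gradients are constant outside $B_L$.

\subsection{An unstable maximizer}

The weight $r^{1-d}$ in \eqref{eq:updates} already causes trouble in a very simple problem.

\begin{prop}\label{prop:annulus}
Suppose that $B_2\subset\Om$. Let $\mu$ be uniform on $\{1<|x|<2^{1/d}\}$ and let $\nu$ be uniform on $B_1$. For any $0<\sigma_-\le\sigma_+$ there is $\epsilon>0$ with the following property. There are $c$-concave initial potentials, arbitrarily close to a maximizer of $J$ in the Lipschitz norm, such that for all steps $\sigma_n\in[\sigma_-,\sigma_+]$ and $\tau_n\in[0,\sigma_+]$, some iterate satisfies $J_*-J(\phi_n)\ge\epsilon$.
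\end{prop}

Proposition~\ref{prop:annulus} says nothing about the orbit of $\phi_0=0$, and it does not prevent an orbit from returning to the maximizer later. The next section overcomes both difficulties with a different pair of densities.

\section{The counterexample}\label{sec:example}

\begin{theorem}\label{thm:main}
Let $\Om\subset\R^d$, $d\ge2$, be compact and convex with nonempty interior, let $\bs\ge1$, and set $\gamma=672d$. There are a constant $c_0>0$ and continuous probability densities $\mu,\nu$ on $\Om$, smooth away from one point and with $\|\mu\|_\infty=\|\nu\|_\infty=2/|\Om|$, such that the following holds. For all steps $\sigma_n,\tau_n\in[0,\bs]$, the iteration \eqref{eq:bfm} with $\phi_0=0$ is well defined, all its iterates are Lipschitz, and \eqref{eq:main} holds for every $n\ge0$.
\end{theorem}

\begin{remark}
As pointed out in \cite{GK26}, the $\dot H^1$-gradient need not exist in general, because a pushforward can be singular. This is not the cause of the failure here.
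\end{remark}

\begin{remark}
The lower bound passes to the transport maps. Let $\phi$ be $c$-concave and let $\phi_*$ be a $c$-concave maximizer. We have $\phi_*^c\le\phi^c-(\phi_*-\phi)\circ T_\phi$, and $c$-concave functions are Lipschitz with constant $\operatorname{diam}\Om$. Therefore
\[
J_*-J(\phi)\le2\operatorname{diam}(\Om)\,W_1(T_{\phi\,\#}\mu,\nu)\le2\operatorname{diam}(\Om)\,\|T_\phi-T_{\phi_*}\|_{L^1(\mu)}.
\]
\end{remark}

\subsection{The densities}

Place the origin in the interior of $\Om$, and choose $L\le1/\bs$ with $B_L\subset\Om$. We take $L$ sufficiently small in terms of $d$ and $\Om$. In the construction and its analysis, $C$ denotes a constant depending only on $d$. Set $\beta_0=L$ and $\beta_{j+1}=\beta_j^4/2$. We call the intervals $[\beta_{j+1},\beta_j]$ \emph{blocks}.

Fix a block and write it as $[\alpha,\beta]$. Its purpose is to defeat the steps $\sigma\in[\beta,1/\beta]$. Its parameters are
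\begin{gather*}
A=\beta^{-3},\qquad \theta=\beta^{3d+4},\qquad w=\beta^{3d+5},\qquad h=\beta^{19d},\qquad m=\beta^{20d},\\
Q=\lceil1/h\rceil,\qquad k=10Q+20,\qquad \delta_i=\frac{\beta^{3d}}{\min(i,k+1-i)^2}\quad(1\le i\le k).
\end{gather*}
Consecutive numbers $\delta_i$ differ by a factor of at most $4$. Put $D=\frac12\sum_i\delta_i\le2\beta^{3d}$. Divide $[-D,D]$ by the points $t_0=-D$ and $t_i=t_{i-1}+\delta_i$. Let $z_i$ be the midpoint of $[t_{i-1},t_i]$, and set
\[
G_i=(t_{i-1}+\theta\delta_i,\ t_i-\theta\delta_i),\qquad G_i'=(t_{i-1}+2\theta\delta_i,\ t_i-2\theta\delta_i).
\]
Choose smooth, odd, nondecreasing functions $a,b\colon\R\to[-A,A]$ such that
\begin{itemize}
\item $a=z_i$ on $G_i$, $a=A$ on $[D,\infty)$, and $a'\le2A/(\theta\delta_1)=2\beta^{-6d-7}$;
\item $b(z)=z$ on $[-1,1]$, $b=A$ on $[2A,\infty)$, and $b$ is concave on $[0,\infty)$.
\end{itemize}
The bound on $a'$ can be met because the average slope between $G_i$ and $G_{i+1}$ is $1/(2\theta)$, while the average slope at the two ends is at most $A/(\theta\delta_1)$. Note that $b'\le1$, and that $b(z)\ge z/2$ on $[0,2A]$.

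We use the local coordinates
\begin{equation}\label{eq:coords}
r=2\alpha+wt,\qquad s=\beta/2+hz,
\end{equation}
and define the cumulative masses on the block by
\[
N(r)=N_j+m\,a(t),\qquad M(s)=N_j+m\,b(z).
\]
The constants $N_j$ are chosen so that $M$ and $N$ are continuous on $[0,L]$ and vanish at $0$. Within the block, $N'$ is supported in $[3\alpha/2,5\alpha/2]$ and $M'$ is supported in $[\beta/4,3\beta/4]$. Furthermore,
\begin{equation}\label{eq:dens}
\nu\le\alpha^{1-d}\sup_{[\alpha,\beta]}N'\le C\beta^{7d-8}\le\beta,\qquad
\mu\le(\beta/4)^{1-d}\,\frac mh\le C\beta .
\end{equation}
Hence both densities are continuous at the origin and smooth elsewhere in $B_L$. Outside $B_L$ we let them equal a common smooth function that vanishes near $B_L$, has maximum $2/|\Om|$, and carries the remaining mass.

The masses are so small that different blocks never interact. Call a profile \emph{confined} if its graph contains all the points $(\beta_j,\beta_j)$.

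\begin{lemma}\label{lem:confined}
If $S$ is confined and $\sigma,\tau\in[0,\bs]$, then $\tilde S$ and $\tilde R$ are admissible and map the interior of each block into that block. The $J$-step and the $I$-step produce confined profiles. Each of them increases $\sup_{\alpha<r<\beta}|S(r)-r|$ by at most $\beta^{11}$ times its step size.
\end{lemma}

\subsection{Gates}

By Lemmas~\ref{lem:radial} and \ref{lem:confined}, the iteration from $\phi_0=0$ is well defined, and both $\phi_n$ and $\psi_{n+\frac12}$ come from confined profiles. Fix a block. Written in the coordinates \eqref{eq:coords}, these two profiles become nondecreasing functions $z=u_n(t)$ and $z=v_n(t)$. The optimal profile equals $z_i$ on $G_i$.

\begin{definition}
A nondecreasing function $u$ is \emph{above wide gate $i$} if $\inf_{G_i}u>z_i+\delta_i/4$, and \emph{below} it if $\sup_{G_i}u<z_i-\delta_i/4$. Otherwise it \emph{passes} the gate. We define \emph{narrow gate $i$} in the same way, with $G_i'$ in place of $G_i$.
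\end{definition}

A function that passes a narrow gate also passes the corresponding wide gate. The following proposition is the heart of the paper.

\begin{prop}\label{prop:gates}
Suppose that all steps lie in $[0,\bs]$ and that $\sigma_0,\dots,\sigma_n\ge\beta$. Then none of the functions $u_0,v_0,\dots,u_n,v_n$ passes all $k$ narrow gates of the block $[\alpha,\beta]$.
\end{prop}

Its proof is given in the appendix. We can now deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a profile misses narrow gate $i$ of a block. By \eqref{eq:gap}, its error in the dual value is at least
\begin{equation}\label{eq:miss}
\omega\,mhw\,|G_i'|\int_0^{\delta_i/4}z\,dz\ \ge\ \frac{\omega\,mhw\,\delta_i^3}{64}\ \ge\ C^{-1}\beta^{168d}.
\end{equation}
Here we used $mhw=\beta^{42d+5}$ and $\delta_i\ge\beta^{3d}/k^2\ge C^{-1}\beta^{41d}$.

Let $\epsilon\le\bs$ be the maximum in \eqref{eq:main}, and take the first block with $\beta\le\epsilon$. Then $\beta\ge\min(L,\epsilon^4/2)\ge L\bs^{-4}\epsilon^4$. If $\epsilon=\min_{l\le n}\sigma_l$, then each of $u_0,v_0,\dots,u_n,v_n$ misses a narrow gate, by Proposition~\ref{prop:gates}. Otherwise $n+1\le1/\beta$. By Lemma~\ref{lem:confined}, the profiles then stay within $2\beta^9$ of the identity on the block. At $r=5\alpha/2$ they are smaller than $\beta/4$, so they are below every gate. In both cases \eqref{eq:miss} gives $e_n\ge c_0\epsilon^{672d}$.
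\end{proof}

\subsection{Step sizes}

The implementation in \cite[Section~4.2]{JL20} adjusts the step by an Armijo--Goldstein test. It has a positive floor and no ceiling. Theorem~\ref{thm:main} shows that, once any ceiling is added, this rule fails on our pair for every positive value of the floor. Without a ceiling, it can succeed on this pair only by taking a step larger than $\bs$.

One might instead fix the number of iterations in advance and tune a constant step to it. This does not recover the rate of smooth concave maximization.

\begin{corollary}\label{cor:rate}
Let $\Om$, $\bs$ and $\gamma$ be as in Theorem~\ref{thm:main}. There is $c_1>0$ such that for every $n\ge1$ and every $\sigma\in(0,\bs]$, there are continuous probability densities with $\|\mu\|_\infty=\|\nu\|_\infty=2/|\Om|$ on which the method with $\phi_0=0$ and constant step $\sigma$ satisfies
\[
e_n\ge c_1\,n^{-\gamma/(\gamma+1)}.
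\]
\end{corollary}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $f(r)=\int_0^rF$. The function $f(r)-sr$ is minimized at $r=0$ when $s=0$, and at $r=s$ when $s\ge L$. So the convex envelope of $f$ is nondecreasing and agrees with $f$ at $0$ and on $[L,\infty)$. This proves the first two assertions. The minimizers of the convex envelope of a continuous superlinear function form the convex hull of the minimizers of that function, which gives (i). Part (ii) restates minimality.

For (iii), suppose that $F\le s$ on $(0,r)$. If $s'>s$, then (ii) shows that $Z(s')\subset[r,\infty)$. By (i), $\PP F\le s'$ on $(0,r)$. Now let $s'$ decrease to $s$. The other assertion is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
\textbf{Step 1.} Let $F$ be admissible and let $f(r)=\int_0^rF$. The maximum of $r|x|-f(r)$ over $r\ge0$ is attained at some $r\le L$ if $|x|\le L$, and at $r=|x|$ otherwise. For $x\in\Om$, it therefore equals $\max_{y\in\Om}x\cdot y-f(|y|)$. This maximum does not change when $f$ is replaced by its convex envelope. By the equality case of Young's inequality, it is the integral from $0$ to $|x|$ of the inverse of $\PP F$. Thus
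\begin{equation}\label{eq:ctransform}
\big(\tfrac12|\cdot|^2-f(|\cdot|)\big)^c=\psi_{\PP F}.
\end{equation}
Taking $F=S$ and $F=R$ shows that $\phi_S$ and $\psi_S$ are conjugate.

\textbf{Step 2.} We have $T_{\phi_S}(x)=R(|x|)x/|x|$. Hence $\rho=T_{\phi_S\#}\mu$ is radial on $B_L$, equals $\nu$ outside $B_L$, and satisfies $\rho(B_r)=\omega M(S(r))$ for almost every $r<L$. We may assume that $\sigma>0$. Define a radial function $\chi$ by $\sigma\chi'=S-\tilde S$. It is Lipschitz, and it is constant outside $B_L$. If $\zeta$ is smooth with spherical means $\bar\zeta(r)$, then
\[
\int_\Om\zeta\,d(\nu-\rho)=-\omega\int_0^L\bar\zeta'\,\big(N-M(S)\big)\,dr=\int_\Om\nabla\zeta\cdot\nabla\chi .
\]
So $\chi=\grad J(\phi_S)$, and $\phi_S+\sigma\chi=\frac12|y|^2-\int_0^{|y|}\tilde S$, both up to constants. Part (i) now follows from \eqref{eq:ctransform}. Exchanging $\mu$ and $\nu$ gives (ii).

\textbf{Step 3.} For $S=S_*$ we have $\rho=\nu$. Then $J(\phi_{S_*})$ is the cost of a map that transports $\mu$ to $\nu$, so it equals $J_*$. For general $S$, the region outside $B_L$ contributes nothing to $J(\phi_S)=I(\psi_S)$, because $\phi_S+\psi_S=0$ and $\mu=\nu$ there. Integrate by parts, using $\int_0^L(S+R)=L^2$ and $M(L)=N(L)$. Up to constants independent of $S$, we obtain
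\[
J(\phi_S)=\omega\int_0^LSN\,dr+\omega\int_0^LRM\,ds+\text{const}
=\omega\int_0^L\int_0^{S(r)}\big(N(r)-M(s)\big)\,ds\,dr+\text{const}.
\]
This proves \eqref{eq:gap}. The inner integral in \eqref{eq:gap} is nonnegative because $M$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:annulus}]
Take $L=2$. An optimal profile is given by $S_*(r)=(1+r^d)^{1/d}$ for $r\le1$, and by $S_*(r)=\max(r,2^{1/d})$ for $r>1$. Let $R_*$ be its inverse. Fix a small $r_0>0$ and put $U=(r_0,3r_0)$. The function $S_*$ is bi-Lipschitz on $U$. In this proof only, $C$ may also depend on $r_0$ and $\sigma_\pm$.

\textbf{Step 1.} Suppose that $F$ is admissible, and that $F-S_*$ has one sign, vanishes outside an interval $V$, and is bounded in absolute value by $\eta$. Let $V'$ be the $C\eta$-neighborhood of $V$, and assume that $V'\subset U$. For $r\notin V'$ we have $F\le S_*(r)$ on $(0,r)$ and $F\ge S_*(r)$ on $(r,\infty)$. One of these two inequalities holds for all $r$, according to the sign. By Lemma~\ref{lem:env}, $\PP F-S_*$ vanishes outside $V'$ and has the same sign and the same integral as $F-S_*$. The same argument applies to perturbations of $R_*$ on $S_*(U)$.

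\textbf{Step 2.} Let $S$ be a profile such that $S-S_*$ has one sign and vanishes outside a compact interval $V\subset U$. Put
\[
E=\int|S-S_*|=\int|R-R_*|.
\]
Monotonicity gives $S(U)\subset S_*(U)$ and $R(S_*(U))\subset U$. Together with the Lipschitz bounds, it also gives $\sup|S-S_*|+\sup|R-R_*|\le C\sqrt E$. If $r_0$ is small enough, then the mean value theorem applied to \eqref{eq:updates} shows that
\[
\tilde S-S_*=(1-K)(S-S_*),\qquad \tilde R-R_*=(1-\kappa)(R-R_*),
\]
for functions $K$ and $\kappa$ with $5\le K\le C$ and $0\le\kappa\le\frac12$.

Now apply Step~1 to the $J$-step and then to the $I$-step. A full iteration produces another perturbation of one sign, with area between $2E$ and $CE$. It is supported in the $C\sqrt E$-neighborhood of $V$, provided that this neighborhood lies in $U$.

\textbf{Step 3.} Start from $S_*$ plus an arbitrarily small, nonzero, nonnegative smooth bump supported in $(3r_0/2,5r_0/2)$. The areas $E_n$ at least double at each iteration. So the support has grown by at most $C\sqrt{E_n}$ after $n+1$ iterations. Hence there is $E_*>0$, independent of the bump and the steps, such that Step~2 applies as long as $E_n\le E_*$. At the first $n$ with $E_n>E_*$, formula \eqref{eq:gap} and the Cauchy--Schwarz inequality give $J_*-J(\phi_n)\ge E_*^2/C$.
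\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confined}]
On the block we have $|M(s)-N(r)|\le2Am$, and $2Am\alpha^{1-d}\le C\beta^{16d+1}\le\beta^{11}$. So the displacements in \eqref{eq:updates} are at most $\beta^{11}$ times the step size, and hence at most $\beta^{10}$.

If $S(r)\le\beta/4$, then $M(S(r))=N(\alpha)$, and the displacement is nonnegative. If $S(r)\ge3\beta/4$, it is nonpositive. Thus $\tilde S$ maps $(\alpha,\beta)$ into $[\alpha,\beta]$. The same argument works for $\tilde R$, with the thresholds $3\alpha/2$ and $5\alpha/2$. By Lemma~\ref{lem:env}(iii), $\PP\tilde S$ and $\PP\tilde R$ are confined.

Finally, suppose that $|\tilde S(r)-r|\le\eta$ on the block. For $r$ in the block, we then have $\tilde S\le r+\eta$ on $(0,r)$ and $\tilde S\ge r-\eta$ on $(r,\infty)$. By Lemma~\ref{lem:env}(iii), $|\PP\tilde S(r)-r|\le\eta$. The same holds for $\tilde R$, and a confined profile and its inverse are equally far from the identity on each block.
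\end{proof}

We now turn to Proposition~\ref{prop:gates}. Fix a block, and write all profiles in the coordinates \eqref{eq:coords}. All profiles below are confined. The first lemma shows that the $I$-step hardly moves the curve near the staircase.

\begin{lemma}\label{lem:I}
Let an $I$-step of size $\tau\in[0,\bs]$ take $v$ to $u_+$. Let $|t|\le D$, and let $z$ be a height in the block.
\begin{enumerate}[(i)]
\item If $v(t+)\ge z$, then $u_+\ge z$ to the right of $t+\theta\,(b(z)-a(t))_+$.
\item If $z\ge-1$ and $v(t-)\le z$, then $u_+\le z$ to the left of $t-\theta\,(a(t)-b(z))_+$.
\item If $u_+$ passes narrow gate $i$, then $v$ passes wide gate $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(r,s)$ correspond to $(t,z)$, and let $R$ be the inverse of the profile $v$ in the original coordinates. By \eqref{eq:dens}, the map $\xi\mapsto\xi-\tau(s')^{1-d}N(\xi)$ is nondecreasing on $[\alpha,\beta]$ for every $s'\in[\alpha,\beta]$. We also have $\tau(\beta/4)^{1-d}m/w\le C\beta^{16d-5}\le\theta$.

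In case (i), $R(s')\le r$ for $\alpha<s'<s$. Therefore
\[
\tilde R(s')\le r+\tau(s')^{1-d}\big(M(s')-N(r)\big)\le r+w\theta\,(b(z)-a(t))_+ .
\]
For the second inequality, note that $M(s')\le N(r)$ when $s'\le\beta/4$. The final bound also holds for $s'<\alpha$, where $\tilde R\le\alpha$. By Lemma~\ref{lem:env}(iii), it holds for $\PP\tilde R$ on $(0,s)$. Taking inverses gives (i).

In case (ii), $R(s')\ge r$ for $s<s'<\beta$, and $s\ge\beta/4$. In the same way we obtain $\tilde R\ge r-w\theta\,(a(t)-b(z))_+$ on $(s,\infty)$, and (ii) follows.

For (iii), suppose that $v$ is above wide gate $i$. Choose $z\in(z_i+\delta_i/4,z_i+\delta_i/2)$ with $z\le\inf_{G_i}v$, and apply (i) at $t=\inf G_i$. The shift is at most $\theta\delta_i/2$, so $u_+\ge z$ on $G_i'$. Thus $u_+$ is above narrow gate $i$. If $v$ is below the gate, use (ii).
\end{proof}

In the next four lemmas, a $J$-step of size $\sigma\in[\beta,\bs]$ takes $u$ to $v$. In local coordinates, $\tilde S$ becomes a function $\tu$, given on the block by
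\begin{equation}\label{eq:local}
\tu(t)=u(t)+K(t)\big(a(t)-b(u(t))\big),\qquad K(t)=\sigma\beta^d(2\alpha+wt)^{1-d}.
\end{equation}
By Lemma~\ref{lem:confined}, $\tu<-1$ to the left of the block and $\tu>1$ to its right. Wherever $|u|\le1$, formula \eqref{eq:local} reads
\begin{equation}\label{eq:affine}
\tu=a-(K-1)(u-a).
\end{equation}
On the whole block, $K\ge\beta^2$. On $[-D,D]$ we have $C^{-1}\beta^{5-3d}\le K\le C\beta^{3-3d}$. Hence, with $K_0=K(0)$,
\begin{equation}\label{eq:K}
K\ge\frac1{C\beta},\qquad KD\le C\beta^3,\qquad A|K'|\le C\beta,\qquad|K-K_0|\le1\qquad\text{on }[-D,D].
\end{equation}
These properties are preserved by the reflection $(t,z)\mapsto(-t,-z)$, which exchanges gates $i$ and $k+1-i$. This is the symmetry used below.

We write $Z(z)$ for the set of minimizers of $t\mapsto\int^t(\tu-z)$, so that Lemma~\ref{lem:env} applies with $\tu$ and $v$ in place of $F$ and $\PP F$. If $v$ passes wide gate $i$, then Lemma~\ref{lem:env}(i) gives
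\begin{equation}\label{eq:contact}
\min Z(z)>\inf G_i\quad\text{for }z>z_i+\delta_i/4,\qquad
\max Z(z)<\sup G_i\quad\text{for }z<z_i-\delta_i/4.
\end{equation}
In particular, if $v$ passes wide gates $i$ and $i+1$, then $Z(t_i)\subset(\inf G_i,\sup G_{i+1})$.

We first show that the curve cannot jump into four consecutive gates from outside the strip $|z|\le1$.

\begin{lemma}\label{lem:strip}
If $v$ passes wide gates $i-3,\dots,i$, then $u\ge-1$ for $t\ge t_i$. If $v$ passes wide gates $i,\dots,i+3$, then $u\le1$ for $t\le t_{i-1}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first statement. Take $p\in Z(t_{i-1})$ and $q\in Z(t_{i-3})$. By \eqref{eq:contact},
\[
t_{i-4}<q<p<t_i,\qquad a(q)\le z_{i-2},\qquad a(p)\ge z_{i-1}.
\]
It is enough to show that $u(p-)\ge-1$.

If $u(p-)=-z$ with $1<z\le2A$, then $\tu(p-)\ge-z+K(p)(z/2-D)>1$. This contradicts $\tu(p-)\le t_{i-1}$.

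If $u(p-)<-2A$, then $b(u)=-A$ to the left of $p$. By \eqref{eq:local} and \eqref{eq:K},
\[
\tu(p-)-\tu(q+)\ge K(p)(a(p)+A)-K(q)(a(q)+A)\ge K(p)(z_{i-1}-z_{i-2})-C\beta\delta_i.
\]
By Lemma~\ref{lem:env}(ii), the left side is at most $t_{i-1}-t_{i-3}=2(z_{i-1}-z_{i-2})$. This is impossible for small $\beta$.
\end{proof}

Next we show that, inside the strip, averaging cannot conceal a missed gate.

\begin{lemma}\label{lem:pair}
Suppose that $v$ passes wide gates $i$ and $i+1$, and that $|u|\le1$ on $(\inf G_i,\sup G_{i+1})$. Then $u$ is not above narrow gate $i+1$ and not below narrow gate $i$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Take $p\in Z(t_i)$. We claim that $\sup G_i\le p\le\inf G_{i+1}$. By \eqref{eq:contact} and symmetry, it suffices to exclude $p\in G_i$.

Suppose that $p\in G_i$, and take $q\in Z(z_i+\delta_i/3)$. Then $\inf G_i<q\le p$, and Lemma~\ref{lem:env}(ii) gives $\tu(p+)-\tu(q-)\ge\delta_i/6$. On the other hand, \eqref{eq:affine} and \eqref{eq:K} show that on $G_i$, the function $\tu$ is within $C\beta\delta_i$ of the nonincreasing function $z_i-(K(z_i)-1)(u-z_i)$. This is a contradiction.

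\textbf{Step 2.} By Step~1, $a(p)\ge z_i$. From $\tu(p-)\le t_i$ and \eqref{eq:affine} we obtain
\[
(K(p)-1)\big(u(p-)-a(p)\big)\ge-\delta_i/2.
\]
Hence $u\ge z_i-\delta_i$ to the right of $p$. It follows that $\tu-t_i\le CK_0\delta_i$ on $(p,\inf G'_{i+1})$. This interval has length at most $C\theta\delta_i$.

Suppose that $u$ is above narrow gate $i+1$. Then on $G'_{i+1}$,
\[
\tu-t_i\le\delta_{i+1}/2-(K-1)\delta_{i+1}/4\le-K_0\delta_{i+1}/5.
\]
Therefore
\[
\int_p^{\sup G'_{i+1}}(\tu-t_i)\,dt\le C\theta K_0\delta_i^2-K_0\delta_{i+1}^2/10<0,
\]
contrary to Lemma~\ref{lem:env}(ii). The statement about gate $i$ is symmetric.
\end{proof}

Lemma~\ref{lem:pair} leaves one side of each end gate uncontrolled. The two heavy rings, across which $a$ rises by almost $A$, take care of these sides.

\begin{lemma}\label{lem:end}
If $v$ passes wide gate $1$ and $|u|\le1$ on $G_1$, then $u$ is not above narrow gate $1$. If $v$ passes wide gate $k$ and $|u|\le1$ on $G_k$, then $u$ is not below narrow gate $k$.
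\end{lemma}

\begin{proof}
By symmetry we consider only gate $1$. At points $t<t_0$ of the block, we have $a=-A$ and $u\le1$. If $u<-1$, then $\tu\le u<-1$. If $|u|\le1$, then $\tu\le1-\beta^2(A-1)<-1$. Thus $\tu<-1$ everywhere to the left of $t_0$. Take $p\in Z(t_0)$. Lemma~\ref{lem:env}(ii) gives $p\ge t_0$, and \eqref{eq:contact} gives $p<\sup G_1$.

Suppose that $u$ is above narrow gate $1$. By \eqref{eq:affine}, $\tu-t_0\le-K_0\delta_1/5$ on $(\inf G_1',\sup G_1)$. Since $\tu(p+)\ge t_0$, it follows that $p<\inf G_1'$. The interval $(p,\inf G_1')$ has length at most $2\theta\delta_1$, and on it $\tu-t_0\le2+2AK\le3AK_0$. Using $A\theta=\beta\delta_1$, we find
\[
\int_p^{\sup G_1'}(\tu-t_0)\,dt\le\big(6\beta-\tfrac1{10}\big)K_0\delta_1^2<0.
\]
This contradicts Lemma~\ref{lem:env}(ii).
\end{proof}

The last lemma draws the curve into the strip. Put $t_*=\sup G_k$, so that $-t_*=\inf G_1$. Define $\|u\|_*=\sup_{|t|<t_*}|u(t)|$.

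\begin{lemma}\label{lem:capture}
Suppose that $u$ passes narrow gates $i-1$ and $i+2$, and that $v$ passes wide gates $i$ and $i+1$. Let an $I$-step of size at most $\bs$ take $v$ to $u_+$. Then
\[
\|u_+\|_*\le\max\big(\|u\|_*-1,\ 1\big).
\]
\end{lemma}

\begin{proof}
Take $p\in Z(t_i)$, so that $-t_*<p<t_{i+1}$. Since $u$ passes narrow gate $i+2$, we have $u\le D$ to the left of $p$. Put
\[
z=\min\Big(\inf_{|t|<t_*}u+1,\ -1\Big),
\]
and let $t\in(-t_*,p)$. Then $|a(t)|\le D$. If $u(t)\ge-1$, then \eqref{eq:affine} and \eqref{eq:K} give $\tu(t)\ge-D-2KD>-1$. If $u(t)<-1$, then $\tu(t)\ge u(t)+K(1-D)\ge u(t)+1$. In both cases $\tu(t)\ge z$.

If $z'<z$ and $q\in Z(z')$, then $q\le p$ by Lemma~\ref{lem:env}(i), and so $q\le-t_*$ by Lemma~\ref{lem:env}(ii). Hence $v\ge z$ to the right of $-t_*$. Since $b(z)\le-1\le a(-t_*)$, Lemma~\ref{lem:I}(i) applies with no shift. It gives $u_+\ge z$ to the right of $-t_*$.

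The symmetric argument, with Lemma~\ref{lem:I}(ii), gives $u_+\le\max(\sup_{|t|<t_*}u-1,\,1)$ to the left of $t_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gates}]
The function $u_0$ is below every gate. By Lemma~\ref{lem:I}(iii), it therefore suffices to show that none of $v_0,\dots,v_n$ passes all the wide gates. Suppose otherwise. After decreasing $n$, we may assume that $v_n$ is the first to do so.

\textbf{Step 1.} If $l\le n$ and $v_l$ passes wide gates $i-5,\dots,i+5$, then $u_l$ passes narrow gate $i$. Indeed, Lemma~\ref{lem:strip} gives $|u_l|\le1$ on $[t_{i-2},t_{i+1}]$. We may then apply Lemma~\ref{lem:pair} to the pairs $(i-1,i)$ and $(i,i+1)$.

\textbf{Step 2.} Alternate Step~1 with Lemma~\ref{lem:I}(iii). For $0\le l\le\min(n,Q)$ we find that
\begin{align*}
&v_{n-l}\text{ passes wide gates }5l+1,\dots,k-5l,\\
&u_{n-l}\text{ passes narrow gates }5l+6,\dots,k-5l-5.
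\end{align*}
Since $k=10Q+20$, both lists contain $k/2-1,\dots,k/2+2$. The function $u_0$ passes no gate, so $n>Q$.

\textbf{Step 3.} Lemma~\ref{lem:capture} now applies, with $i=k/2$, at each of the iterations $n-Q,\dots,n-1$. Confinement gives $\|u_{n-Q}\|_*\le1/h\le Q$. Hence $\|u_n\|_*\le1$.

\textbf{Step 4.} We can therefore apply Lemma~\ref{lem:pair} to $u_n$ and $v_n$ for every pair of consecutive gates, and Lemma~\ref{lem:end} at both ends. Together they show that $u_n$ passes all the narrow gates. By Lemma~\ref{lem:I}(iii), $v_{n-1}$ passes all the wide gates. This contradicts the choice of $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $\sigma\ge n^{-1/(\gamma+1)}$, use the densities of Theorem~\ref{thm:main}. Otherwise, multiply those densities on $B_L$ by $\lambda=n^{-\gamma/(\gamma+1)}$. Adjust their common part outside $B_L$ to restore the total mass, keeping its maximum equal to $2/|\Om|$.

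By \eqref{eq:updates}, the new profiles are those of the original pair with constant step $\lambda\sigma\le1/n$. By Lemma~\ref{lem:confined}, they stay within $3L^{11}$ of the identity on the first block during the first $2n+1$ gradient steps. Hence they are below all the gates of that block. The integrand in \eqref{eq:gap} has been multiplied by $\lambda$, so \eqref{eq:miss} gives $e_n\ge C^{-1}L^{168d}\lambda$.
\end{proof}

\end{document}
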